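\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\bl}{\boldsymbol l}
\newcommand{\bi}{\boldsymbol i}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mult}{mult}

\title{Super-Convergence for Korobov Functions Is the Exact Limit of Approximation without Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU networks approximate Korobov functions with twice the exponent of any continuous approximator. We prove that this \emph{super-convergence} is compatible with a loss that has no spurious local minima, and that no faster rate is. We construct a ReLU network with $W$ trainable weights and $O(W\log W)$ fixed ones such that, for every target in the Korobov unit ball, every local minimum of the Sobolev loss has $H^1$ error $O(W^{-2})$. Conversely, every network with $W$ parameters and piecewise analytic activations that approximates this ball better than $cW^{-2}$ has spurious local minima, with excess error of that order. Analogous results hold in $L_2$, and the construction extends to arbitrary width. Behind them is a sharp threshold: least squares in $\R^n$ can be reparametrized to arbitrary accuracy without spurious local minima by $\sqrt{2n}+O(1)$ variables, and not by fewer.
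\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) with the rectified linear unit (ReLU) are used as trial functions for high-dimensional regression and partial differential equations. On isotropic Sobolev spaces their approximation exponent deteriorates with the dimension. Under mixed smoothness it does not, and the standard class of this kind is the following.

\begin{definition}[Korobov space \cite{BG}]
Let $\Omega=[0,1]^d$. The space $X^{2,\infty}(\Omega)$ consists of the functions $f$ that vanish on $\partial\Omega$ and satisfy $D^{\boldsymbol k}f\in L_\infty(\Omega)$ whenever $\max_jk_j\le2$. Its unit ball is
\[K=\bigl\{f\in X^{2,\infty}(\Omega):\|\partial_1^2\cdots\partial_d^2f\|_{L_\infty(\Omega)}\le1\bigr\}.\]
\end{definition}

We measure errors in $H^s=H^s(\Omega)$ with $s\in\{0,1\}$, where $H^0=L_2$, and we omit logarithms in this paragraph. Sparse grids with $W$ coefficients approximate $K$ with error $W^{-(2-s)}$ \cite{BG}, and networks can emulate them \cite{MD,BB}. No method whose $W$ parameters depend continuously on the target does better \cite{DHM}. Yang and Lu \cite{YL} showed that ReLU networks of width $N$ and depth $L$ reach $(NL)^{-2(2-s)}$. At bounded width this is $W^{-2(2-s)}$, the square of the classical rate. Their proof uses bit extraction \cite{BMM}, as do the earlier results for isotropic classes \cite{Y18,LSYZ}. This \emph{super-convergence} has since been extended to other orders and integrability exponents by Li and Zhang \cite{LZ}, and to mixed Besov spaces by Yang and Fan \cite{YF}.

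These results leave two questions. First, they concern the best choice of weights, whereas a descent method can only be expected to find a local minimum. Super-convergent weights depend discontinuously on the target, and their relevance to computation is doubtful for this reason; see the survey \cite{DHP}. Is a loss full of bad local minima the price of the faster rate? Second, why is the exponent exactly doubled? The known lower bounds come from the Vapnik--Chervonenkis dimension of ReLU networks. With other simple activations, a network of fixed size reaches any uniform accuracy \cite{SYZ}. The doubling therefore looks like an accident of the ReLU.

We show that the two questions have a common answer. To state it we use the following terms.

\begin{definition}
A \emph{model with $W$ parameters} is a continuous map $\Phi$ from a set $\Theta\subset\R^W$ to a real Hilbert space $H$. The loss for a target $f\in H$ is $\cL_f(\theta)=\frac12\|\Phi(\theta)-f\|^2$. A point $\theta$ is \emph{stationary of order $j$}, for $j=1,2$, if
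\[\cL_f(\theta')\ge\cL_f(\theta)-o(|\theta'-\theta|^j)\qquad\text{as }\theta'\to\theta\text{ in }\Theta.\]
It is \emph{$\eta$-optimal} if $\|\Phi(\theta)-f\|\le\inf_{\theta'\in\Theta}\|\Phi(\theta')-f\|+\eta$.
\end{definition}

Every local minimizer is stationary of both orders. Now ask for the smallest $\eta$ such that some model with $W$ parameters approximates $K$ within $\eta$ in $H^1$ and meets a given requirement for all targets with $\|f\|_{H^1}\le1$. We allow all \emph{tame} models (Definition~\ref{def:tame}), which include all networks with continuous piecewise analytic activations. The answer is as follows, with constants depending only on $d$ and no logarithms.

\begin{center}
\begin{tabular}{lc}
\toprule
Requirement on the loss & Order of the best $\eta$\\
\midrule
every first-order stationary point is $\eta$-optimal & $W^{-1}$\\
every local minimizer is $\eta$-optimal & $W^{-2}$\\
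none & arbitrarily small\\
\bottomrule
\end{tabular}
\end{center}

The middle row is the main result. Its upper bound is attained by a ReLU network. More generally, we construct ReLU networks of width $O(N)$ and depth $L$, up to logarithms, in which every second-order stationary point attains the rate $(NL)^{-2(2-s)}$ of \cite{YL} (Theorem~\ref{thm:main}). The lower bound (Theorem~\ref{thm:lower}) does not depend on the architecture, and it applies to the networks of \cite{SYZ}. The square has a geometric explanation. Where the gradient vanishes, the residual must be detected by a second derivative, and there are only about $W^2/2$ of those. Theorem~\ref{thm:threshold} shows that even the constant $1/2$ is correct.

In our networks only some of the weights are trained, within a compact product of intervals and Euclidean balls. The others are fixed independently of the target. Some restriction is unavoidable, since a fully trainable ReLU network has local minima at which its first layer is inactive. Our results describe the landscape in exact arithmetic, and we prove no bound on the running time of an optimizer.

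The closest earlier work is that of Yarotsky \cite{Y24}. For a given distribution of targets in $\R^n$, he constructs a two-parameter model on which gradient flow from a fixed starting point succeeds with high probability. He also produces traps, using targets at a small distance from the model in a direction orthogonal to its Jacobian. Our lower bound adds the second derivatives to this argument, which removes the restriction on the distance and yields a rate. Our upper bound holds for all targets and all starting points. Christof \cite{Ch} showed that expressive nonlinear schemes have unstable training problems, with saddle points or spurious minima for suitable labels. Positive landscape results for standard networks need a layer as wide as the data set, or give barriers that decay at shallow-network rates \cite{Ng,VBB,Ba}. Networks designed so that gradient descent simulates an algorithm from a prescribed initialization appear in \cite{AKMSS}. We know of no earlier model that beats the continuous rate at every local minimum. Our use of second-order conditions for a low-rank term is borrowed from the Burer--Monteiro method \cite{BM,BVB}, and the count of first and second derivatives is the one behind Nash's free maps \cite{Na}.

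Section~\ref{sec:pre} collects notation and elementary networks. Section~\ref{sec:core} constructs a parametrization of $n$ coefficients by $O(\sqrt n)$ variables without spurious local minima. Section~\ref{sec:main} realizes it by a ReLU network and derives the rates. Section~\ref{sec:lower} proves optimality.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations of deep neural networks}

\textbf{1.} We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the sum and the maximum of the absolute values of the entries, and $\one$ for a vector of ones. The constants $C,c>0$ depend only on $d$.

\textbf{2.} Let $\sigma(t)=\max\{t,0\}$. A $\sigma$-NN is an alternating composition of affine maps and the coordinatewise $\sigma$. Its depth is the number of hidden layers and its width is the size of the largest one. It is \emph{narrow} if its width is at most $C$. The identity, absolute values, maxima and minima need one layer each, and we use them without comment.

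\textbf{3.} In a \emph{partially trainable} $\sigma$-NN, each coordinate of $\theta\in\Theta\subset\R^W$ occupies exactly one entry of one weight matrix. All other weights and all biases are fixed real numbers.

\subsection{Korobov spaces}

For $\bl\in\N_+^d$ and odd $1\le i_j<2^{l_j}$, put
\[\phi_{l_j,i_j}(t)=\sigma(1-|2^{l_j}t-i_j|),\qquad \phi_{\bl,\bi}(\bx)=\prod_{j=1}^d\phi_{l_j,i_j}(x_j).\]
Every $f\in K$ has an expansion $f=\sum_{\bl}f_{\bl}$ with
\begin{equation}\label{eq:coef}
f_{\bl}=\sum_{\bi}v_{\bl,\bi}\phi_{\bl,\bi},\qquad |v_{\bl,\bi}|\le2^{-2|\bl|_1};
\end{equation}
see \cite[Lemma 3.3]{BG}. Integrating against the Green's function of $\partial_j^2$ in each variable gives $|f|\le8^{-d}$ and $|\partial_jf|\le\frac128^{1-d}$. Hence $K$ lies in the unit ball of $H^1$.

The next lemma is the usual sparse grid estimate for $s=0$ and the energy-based one for $s=1$ \cite{BG}.

\begin{lemma}\label{lem:sparse}
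For an integer $k\ge2d$ let $I_k=\{\bl:|\bl|_1+\frac s2(|\bl|_1-|\bl|_\infty)\le k\}$ and $\Lambda_k=k^{(d-1)(1-s)}$. Then, for $f\in K$ and $\alpha\in\{\frac12,1\}$,
\[\Bigl\|f-\sum_{\bl\in I_k}f_{\bl}\Bigr\|_{H^s}\le C\Lambda_k2^{-(2-s)k},\qquad\sum_{\bl\in I_k}2^{\alpha|\bl|_1}\le C\Lambda_k2^{\alpha k}.\]
\end{lemma}

\begin{proof}
The supports within one level do not overlap, so $\|f_{\bl}\|_{H^s}\le C2^{-2|\bl|_1+s|\bl|_\infty}$. For $s=0$ both bounds follow because at most $j^{d-1}$ levels have $|\bl|_1=j$. For $s=1$, at most $d(e+1)^{d-1}$ levels have $|\bl|_1=j$ and $|\bl|_1-|\bl|_\infty=e$. The two quantities are therefore bounded by constant multiples of
\[\sum_{e\ge0}(e+1)^{d-1}\sum_{j>k-e/2}2^{-j-e}\le C2^{-k},\qquad\sum_{e\ge0}(e+1)^{d-1}\sum_{j\le k-e/2}2^{\alpha j}\le C2^{\alpha k}.\qedhere\]
\end{proof}

\subsection{Propositions of ReLU neural networks}

A uniformly small perturbation of a model can create local minima, so our networks must satisfy certain identities exactly. Let $T(t)=1-|2t-1|$. Its iterates satisfy $T^{\circ r}(t)=\dist(2^rt,2\Z)$ on $[0,1]$. Parts (a)--(c) below are variants of constructions in \cite{BMM,Y17}.

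\begin{proposition}\label{prop:basic}
Let $r\in\N_+$. Narrow $\sigma$-NNs of depth at most $Cr$ compute the following functions.
\begin{itemize}
\item[(a)] The function $\dist(y,\Z)$ for $|y|\le2^r$.
\item[(b)] A function $\mult(\nu,y)$ on $[0,1]\times\R$ that vanishes for $\nu=0$ and equals $\nu j$ if $y$ is within $1/4$ of an integer $j\in[0,2^r)$. Likewise, the quotient and remainder of such a $j$ by a fixed power of two.
\item[(c)] A function $\Pi:[0,1]^d\to[0,1]$ with $\Pi(\one)=1$ that vanishes whenever one argument does, and such that $\Pi(y)-y_1\cdots y_d$ has supremum norm and Lipschitz constant at most $C2^{-r}$.
\end{itemize}
Moreover:
\begin{itemize}
\item[(d)] For every $\sigma$-NN $g$ there is a $\sigma$-NN $\tilde g$, with the same depth and one more neuron per layer, such that $\tilde g(\nu y,\nu)=\nu g(y)$ for all $\nu\ge0$. Trainable weights keep their places.
\end{itemize}
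\end{proposition}

\begin{proof}
(a) Use $\frac12T^{\circ(r+1)}(2^{-r}|y|)$.

(b) For $i=r-1,\dots,0$, let $\beta_i$ be $2(y-2^i)+\frac32$ clipped to $[0,1]$, and then replace $y$ by $y-2^i\beta_i$. If the input is within $1/4$ of $j$, the $\beta_i$ are the binary digits of $j$. Accumulate $\sum_i2^i\sigma(\nu+\beta_i-1)$. Quotients and remainders are linear in the digits.

(c) The function $q(t)=t-\sum_{i=1}^r4^{-i}T^{\circ i}(t)$ is the piecewise linear interpolant of $t^2$ on $[0,1]$ with mesh $2^{-r}$. It is increasing, and $q(t)-t^2$ has supremum norm and Lipschitz constant at most $2^{-r}$. Thus $q(\frac{x+y}2)-q(\frac{|x-y|}2)$ has the stated properties for two factors. Iterate it.

(d) Carry $\nu$ through all layers and replace every bias $b$ by $b\nu$. The claim follows from the positive homogeneity of $\sigma$.
\end{proof}

\begin{proposition}\label{prop:table}
Let $N,m$ be powers of two and $A\ge1$. There is a partially trainable $\sigma$-NN of width $O(N)$ and depth $O(m/N^2+\log 2m)$, with trainable weights $w_0,\dots,w_{m-1}\in[-A,A]$, that maps $(a,y)\in\{0,\dots,m-1\}\times[0,A]$ to $w_ay$.
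\end{proposition}

\begin{proof}
Compute the decomposition $a=a_1N^2+a_2N+a_3$ with $0\le a_2,a_3<N$. For each integer $0\le u<m/N^2$ in turn, use a bounded number of layers to compute, for $0\le i,j<N$,
\begin{align*}
y_{uj}&=\sigma\bigl(y-A|a_1-u|-A|a_3-j|\bigr),\\
o_{ui}&=\sigma\Bigl(\sum_jw_{uN^2+iN+j}\,y_{uj}+A^2-2A^2|a_1-u|-2A^2|a_2-i|\Bigr).
\end{align*}
Weights with index at least $m$ are set to zero. All $o_{ui}$ vanish except $o_{a_1a_2}=w_ay+A^2$. Output their running sum minus $A^2$.
\end{proof}

\section{Reparametrization without Spurious Local Minima}\label{sec:core}

This section contains the main construction. Arrange $n$ elements of a Hilbert space in rectangular blocks, where block $c$ has $m_c$ rows and $S_c$ columns. Give all rows distinct labels $a$, and denote the elements of row $a$ by $\psi_{ab}$. We assume, for some $\Gamma\ge\max\{n,2\}$, that
\begin{equation}\label{eq:A}
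\|\psi_{ab}\|\le\Gamma,\qquad\Bigl\|\sum_aP_a\sum_b\psi_{ab}\Bigr\|\ge\frac1\Gamma\sum_aP_a\quad\text{whenever all }P_a\ge0.
\end{equation}
Linear independence is not required.

\begin{theorem}\label{thm:core}
Fix the block sizes, $\Gamma$, and $\eta\in(0,1]$, and let $W=\sum_c(8m_c+2S_c)$. There are a compact product $\Theta\subset\R^W$ of intervals and Euclidean balls, and a continuous piecewise polynomial map $F:\Theta\to\R^n$, with the following property. Suppose that the $\psi_{ab}$ satisfy \eqref{eq:A}, that $\Phi(\theta)=\sum F_{ab}(\theta)\psi_{ab}$, and that $\|f\|\le\Gamma$. Then every second-order stationary point $\theta$ of $\cL_f$ is $\eta$-optimal, and
\begin{equation}\label{eq:core}
\|\Phi(\theta)-f\|\le\min_{|v_{ab}|\le1}\Bigl\|\sum v_{ab}\psi_{ab}-f\Bigr\|+\eta.
\end{equation}
\end{theorem}

Each row of $F$ is a sum of three terms. The \emph{memory} stores the whole row as a position on a graph in $\R^3$. At a vertex of the graph, any coefficient can be raised or lowered slightly by leaving along a suitable edge. The \emph{barrier} keeps the position near the graph. These two terms alone leave many local minima inside the edges. The \emph{probe} is a very small term of rank two that removes them. If a row has a large gradient, second-order stationarity forces the probe to correlate with its residual. The loss then falls when the amplitude of the probe grows, whatever the target is. We let the amplitude depend on the position, so that this effect drives the position onto the graph and then to a vertex.

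We first construct the memory and the barrier.

\begin{proposition}\label{prop:memory}
Let $S\in\N_+$, $Q=2^q\ge4$, $\delta=2/Q$ and $\tau>0$. There are a box $\cB\subset\R^3$ with last coordinate $\lambda\in[0,1]$, finitely many polygonal curves in $\cB$ parametrized by $\lambda\in[0,1]$, called edges, and continuous piecewise linear maps $M:\cB\to[0,1]^S$ and $p:\cB\to[0,\infty)$ with the following properties. Here $Z$ is the union of the edges and $e_b$ is the $b$-th coordinate vector.
\begin{itemize}
\item[(M1)] On each edge $p=0$, and $M$ is affine in $\lambda$ with $|dM/d\lambda|\le2\delta$.
\item[(M2)] Let $z$ be an endpoint of an edge, and let $M_b(z)\pm\delta\in[0,1]$ for some $b$ and some choice of sign. Then there is an edge with endpoints $z,z'$ such that $|M(z')-M(z)\mp\delta e_b|\le\delta^2$.
\item[(M3)] If $z\in\cB\setminus Z$, then $p(z)>0$, and there is a segment $z_t$, $0\le t\le1$, in $\cB$ with $z_0=z$ such that
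\[p(z_t)\le(1-t)p(z),\qquad|M(z_t)-M(z)|+|\lambda_t-\lambda|\le\tau\bigl(p(z)-p(z_t)\bigr).\]
\item[(M4)] A narrow $\sigma$-NN of depth $O(Sq)$ maps $(z,b)\in\cB\times\{1,\dots,S\}$ to $(M_b(z),p(z))$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The graph.} Let $J=Q^S$. For $j\in[0,J]$ define $\mu(j)\in[0,1]^S$ by
\[\mu_b(j)=\dist(j/Q^b,2\Z)=T^{\circ q(S-b)}(j/J).\]
Consider a step $\Delta=\pm2Q^{b-1}$ in $j$. It leaves $\mu_{b'}$ unchanged for $b'<b$, changes $\mu_b$ by at most $\delta$, and changes the remaining coordinates by at most $\delta/(Q-1)\le\delta^2$ in total. Each $j$ lies in an interval $[iQ^b,(i+1)Q^b]\subset[0,J]$ that $\mu_b$ maps affinely onto $[0,1]$. So if $\mu_b(j)\pm\delta\in[0,1]$, one of the two steps stays in this interval and produces exactly that value.

Let $\cB=[0,J]\times[-J,J]\times[0,1]$, with points $z=(w,\xi,\lambda)$. For every integer $j$ and every $\Delta\in\{\pm2Q^{b-1}:1\le b\le S\}$ with $j,j+\Delta\in[0,J]$, take the edge
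\begin{equation}\label{eq:edge}
\lambda\mapsto\bigl(j+\lambda\Delta,\ \min\{\lambda,1-\lambda\}\Delta,\ \lambda\bigr).
\end{equation}
It joins $(j,0,0)$ to $(j+\Delta,0,1)$.

\emph{The map $M$.} Use Proposition~\ref{prop:basic}(b) with $r=qS+1$, and put
\[\beta^-(z)=\mult(\lambda,w-\xi)+\xi,\qquad\beta^+(z)=\mult(\lambda,w+\xi).\]
On the edge \eqref{eq:edge} we have $w-\xi=j$ for $\lambda\le\frac12$, and $w+\xi=j+\Delta$ for $\lambda\ge\frac12$. Hence $\beta^-$ equals $\lambda(j+\Delta)$ on the first half, and $\beta^+$ does on the second. Let $A$ be a common Lipschitz constant in $\lambda$ of the functions $\beta^\pm-\lambda(j+\Delta)$ along all edges. Then
\[\beta=\min\bigl\{\beta^-+A\sigma(\lambda-\tfrac12),\ \beta^++A\sigma(\tfrac12-\lambda)\bigr\}\]
satisfies $\beta=\lambda(j+\Delta)$ and $w-\beta=(1-\lambda)j$ on the whole edge.

Let $\tilde\mu_b(y,\nu)$ be the result of applying $t\mapsto\nu-|2t-\nu|$ to $y/J$ exactly $q(S-b)$ times. Then $\tilde\mu_b(\nu j,\nu)=\nu\mu_b(j)$ for $\nu\ge0$. Define $M_b(z)$ to be
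\[\tilde\mu_b(w-\beta,1-\lambda)+\tilde\mu_b(\beta,\lambda),\]
clipped to $[0,1]$. On the edge \eqref{eq:edge} this gives $M=(1-\lambda)\mu(j)+\lambda\mu(j+\Delta)$. The set of steps is symmetric, so (M2) holds at both kinds of endpoints. The statement about $M$ in (M1) also follows.

\emph{The map $p$.} To the two halves of the edge \eqref{eq:edge} attach the convex functions
\begin{align*}
&|w-\xi-j|+|\xi-\lambda\Delta|+\sigma(\lambda-\tfrac12),\\
&|w+\xi-j-\Delta|+|\xi-(1-\lambda)\Delta|+\sigma(\tfrac12-\lambda).
\end{align*}
In $\cB$, each vanishes exactly on its half-edge. Let $\pi$ be the minimum of all these functions. Its zero set is $Z$.

Given $z\notin Z$, choose a half-edge attaining the minimum at $z$. Let $z'$ be the point of this half-edge whose last coordinate is closest to $\lambda$. Comparing the coordinates $\lambda,\xi,w$ in this order gives $|z'-z|\le(2J+4)\pi(z)$. For $z_t=z+t(z'-z)$, convexity gives $\pi(z_t)\le(1-t)\pi(z)$. Therefore
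\[|z_t-z|\le(2J+4)\bigl(\pi(z)-\pi(z_t)\bigr).\]
Since $M$ is Lipschitz, a sufficiently large constant multiple $p$ of $\pi$ satisfies (M3).

\emph{The network.} Computing $\beta$ takes $O(Sq)$ layers. One pass of $O(Sq)$ further layers produces $M_S,\dots,M_1$ in turn and accumulates $\sum_{b'}\sigma(M_{b'}-|b-b'|)=M_b$. For $\pi$, note that the admissible $j$ for a fixed $\Delta$ are the integers in an interval with integer endpoints. For any such interval $I$,
\[\dist(y,I\cap\Z)=\max\{\dist(y,I),\dist(y,\Z)\}.\]
So we compute $\dist(w\pm\xi,\Z)$ once, in $O(Sq)$ layers. Each of the $2S$ values of $\Delta$ then needs a bounded number of layers.
\end{proof}

We can now define $F$. Fix the constants
\[B=12\Gamma^4,\qquad\eps=\frac{\eta^2}{2B},\qquad\kappa=\frac{\eps^2}{10B},\qquad\rho=\frac{\kappa}{300B},\qquad\tau=\frac{\rho\kappa}{10B^2}.\]
Let $Q$ be the least power of two for which $\delta=2/Q$ satisfies the first relation below, and define $\omega>0$ by the second:
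\begin{equation}\label{eq:const}
\delta\le\frac{\eps\kappa}{51B^2},\qquad\rho\omega^2=\frac{200B\delta^2}{\kappa}.
\end{equation}
Since $B\ge192$, we have $\omega\le1$ and $\rho\omega^2\le2\delta$. Also $q=\log_2Q=O(\log(\Gamma/\eta))$.

In a block with $S$ columns, take $\cB,M,p$ from Proposition~\ref{prop:memory} and set
\[\gamma(z)=\bigl(2-\min\{1,p(z)/B\},\ \omega\lambda\bigr)^T,\qquad r(z)=|\gamma(z)|\in[1,3].\]
The block has one shared parameter $V\in\R^{S\times2}$ with $|V|\le1$. Each row has the eight parameters
\[z_a\in\cB,\qquad h_a\in[0,B],\qquad U_a\in\R^{2\times2}\text{ with }|U_a|\le1.\]
Row $a$ of $F$ is
\begin{equation}\label{eq:F}
F_a=\bigl(2M(z_a)-\one\bigr)+P_a\one+\rho Y_a,
\end{equation}
where
\begin{equation}\label{eq:Y}
P_a=h_a+p(z_a),\qquad Y_a=Vy_a,\qquad y_a=U_a^T\gamma(z_a)+3\cdot\one\in[0,6]^2.
\end{equation}
Thus $|Y_a|\le|y_a|\le9$. The shift in $y_a$ only serves to make it nonnegative, so that ReLU neurons can carry it.

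Fix a second-order stationary point $\theta$, and write
\[G_{ab}=\langle\Phi(\theta)-f,\psi_{ab}\rangle,\qquad G_a=(G_{ab})_b,\qquad g_a=\sum_bG_{ab}.\]
By \eqref{eq:A},
\begin{equation}\label{eq:taylor}
\cL_f(\theta')-\cL_f(\theta)\le\langle G,F(\theta')-F(\theta)\rangle+B|F(\theta')-F(\theta)|^2.
\end{equation}
Let $\theta(t)$ be a curve in $\Theta$ with $|\theta(t)-\theta|=O(|t|)$ and
\[F(\theta(t))=F(\theta)+tF^{(1)}+t^2F^{(2)}+o(t^2).\]
Stationarity and \eqref{eq:taylor} give
\begin{align}
\langle G,F^{(1)}\rangle&\ge0&&\text{if the curve is defined for small }t\ge0,\label{eq:first}\\
\langle G,F^{(2)}\rangle+B|F^{(1)}|^2&\ge0&&\text{if it is defined for small }|t|.\label{eq:second}
\end{align}
For the second inequality, add the bounds for $t$ and $-t$.

\begin{proposition}\label{prop:probe}
For each row $a$ there is a vector $E_a$ with $|E_a|\le1$ such that the following hold, where $\kappa_a=-\langle G_a,E_a\rangle$.
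\begin{itemize}
\item[(P1)] For every $z\in\cB$ there is $\theta'\in\Theta$, with $|\theta'-\theta|=O(|z-z_a|)$, that changes only row $a$ of $F$, and changes it by
\[2\bigl(M(z)-M(z_a)\bigr)+\bigl(p(z)-p(z_a)\bigr)\one+\rho\bigl(r(z)-r(z_a)\bigr)E_a.\]
\item[(P2)] $0\le\kappa_a\le|G_a|$.
\item[(P3)] If $|G|_1\le B$ and $|G_a|\ge\eps$, then $\kappa_a\ge\kappa$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $r=r(z_a)$ and $\hat\gamma=\gamma(z_a)/r$, and put $E_a=VU_a^T\hat\gamma$. For (P1), replace $z_a$ by $z$ and $U_a$ by $RU_a$, where $R$ is the plane rotation taking $\hat\gamma$ to $\gamma(z)/r(z)$. Then $(RU_a)^T\gamma(z)=r(z)U_a^T\hat\gamma$, as required.

Let $\zeta=V^TG_a\in\R^2$. The gradient of the loss in $U_a$ is $\rho r\hat\gamma\zeta^T$. By \eqref{eq:first}, $U_a$ minimizes $\hat\gamma^TU\zeta$ over the unit ball. Hence either $\zeta=0$ or $U_a=-\hat\gamma\zeta^T/|\zeta|$. In both cases $\kappa_a=|\zeta|$, which proves (P2). In both cases there is also a unit vector $e\in\R^2$ orthogonal to $\zeta$ and to $U_a^T\hat\gamma$.

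For (P3), let $\alpha=\eps/(9B)$ and move only $U_a$ and $V$:
\[U_a(t)=\cos t\;U_a+\sin t\;\hat\gamma e^T,\qquad V(t)=\cos(\alpha t)\,V-\sin(\alpha t)\,\frac{G_a}{|G_a|}e^T.\]
By the choice of $e$, the two matrices in each sum are orthogonal. So both curves stay in the unit ball. Along this curve $|F^{(1)}|\le\rho(3+9\alpha\sqrt n)\le4\rho$. With $a'$ running over the rows of the block, we also have
\[\frac1\rho\langle G,F^{(2)}\rangle=-\alpha r|G_a|+\frac r2\kappa_a-\frac{\alpha^2}2\sum_{a'}\langle G_{a'},Y_{a'}\rangle\le-\alpha r\eps+\frac r2\kappa_a+\frac92\alpha^2B.\]
Now \eqref{eq:second} and $r\ge1$ give
\[\kappa_a\ge2\alpha\eps-9\alpha^2B-32B\rho=\Bigl(\frac{10}9-\frac{32}{300}\Bigr)\kappa\ge\kappa.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
The only facts about $Y_a$ used below are $|Y_a|\le9$ and (P1)--(P3).

\emph{Step 1: rows off the graph.} Suppose $z_a\notin Z$. Apply (P1) along the segment $z_t$ from (M3), and put $D_t=p(z_a)-p(z_t)\ge tp(z_a)$. The first coordinate of $\gamma$ does not decrease, and it increases by $D_t/B$ if $p(z_a)\le B$. The second coordinate changes by at most $\tau D_t$. Since the norm is convex and $\gamma_1/r\ge\frac12$,
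\[r(z_t)-r(z_a)\ge\Bigl(\frac{\chi_a}{2B}-\tau\Bigr)D_t,\]
where $\chi_a=1$ if $p(z_a)\le B$ and $\chi_a=0$ otherwise. By \eqref{eq:taylor}, (M3) and (P2), the change in the loss is at most
\[D_t\Bigl(3\tau|G_a|-g_a-\frac{\rho\kappa_a\chi_a}{2B}\Bigr)+O(t^2).\]
Stationarity therefore implies
\begin{equation}\label{eq:off}
g_a+\frac{\rho\kappa_a\chi_a}{2B}\le3\tau|G_a|\qquad\text{if }z_a\notin Z.
\end{equation}

\emph{Step 2: a priori bounds.} The derivative of the loss in $h_a$ is $g_a$, so $g_a\le0$ if $h_a>0$. Together with \eqref{eq:off}, this shows that for every row
\begin{equation}\label{eq:slack}
P_ag_a\le3\tau|G_a|P_a.
\end{equation}
Put $u=\sum_aP_a\sum_b\psi_{ab}$. The remaining coefficients in \eqref{eq:F} are bounded by $2$, so $\|\Phi(\theta)-f-u\|\le3\Gamma^2$. Also $|G_a|\le\Gamma^2\|\Phi(\theta)-f\|$ and $\sum_aP_a\le\Gamma\|u\|$. Summing \eqref{eq:slack} gives
\[\|u\|^2-3\Gamma^2\|u\|\le\langle\Phi(\theta)-f,u\rangle\le3\tau\Gamma^3\bigl(\|u\|+3\Gamma^2\bigr)\|u\|.\]
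Since $3\tau\Gamma^3\le\frac12$, we obtain $\|u\|\le9\Gamma^2$ and $\|\Phi(\theta)-f\|\le12\Gamma^2$. Hence
\begin{equation}\label{eq:apriori}
|G|_1\le B,\qquad\sum_aP_a<B.
\end{equation}
In particular $\chi_a=1$ and $h_a<B$ for all $a$. The latter implies $g_a\ge0$.

\emph{Step 3: a row with a large gradient is at a vertex.} Suppose $|G_a|\ge\eps$, so that $\kappa_a\ge\kappa$ by (P3). If $z_a\notin Z$, then \eqref{eq:off} gives $\rho\kappa/(2B)\le3\tau B$. This contradicts the choice of $\tau$, so $z_a$ lies on an edge.

On an edge we have $r=\sqrt{4+\omega^2\lambda^2}$, and its derivatives in $\lambda$ satisfy
\[|r'|\le\omega^2/2,\qquad r''=4\omega^2/r^3\ge\omega^2/3.\]
If $0<\lambda<1$, apply (P1) along the edge in both directions. By (M1), the resulting curve has
\[|F^{(1)}|\le4\delta+\tfrac12\rho\omega^2\le5\delta,\qquad\langle G,F^{(2)}\rangle=-\tfrac12\rho r''\kappa_a\le-\tfrac16\rho\omega^2\kappa.\]
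By \eqref{eq:const}, the left side of \eqref{eq:second} is at most $(25-\frac{200}6)B\delta^2<0$. Thus $z_a$ is an endpoint of an edge.

\emph{Step 4: each coefficient is nearly optimal.} Still assuming $|G_a|\ge\eps$, suppose that $M_b(z_a)\pm\delta\in[0,1]$. Apply (P1) along the edge given by (M2). From \eqref{eq:first} and \eqref{eq:apriori},
\[0\le\pm2\delta G_{ab}+2\delta^2B+\tfrac12\rho\omega^2B.\]
By \eqref{eq:const}, this gives $\mp G_{ab}\le51B^2\delta/\kappa\le\eps$.

Consequently, $G_{ab}>\eps$ implies $M_b(z_a)<\delta$, and $G_{ab}<-\eps$ implies $M_b(z_a)>1-\delta$. These implications hold vacuously in rows with $|G_a|<\eps$. So for all $a,b$,
\begin{equation}\label{eq:kkt}
G_{ab}\bigl(M_b(z_a)-t\bigr)\le\eps+\delta|G_{ab}|\qquad\text{for every }t\in[0,1].
\end{equation}

\emph{Step 5: conclusion.} Let $\phi=\sum(v_{ab}+P'_a)\psi_{ab}$ with $|v_{ab}|\le1+9\rho$ and $P_a'\ge0$. Every value of $\Phi$ has this form, and so does every competitor in \eqref{eq:core}. By \eqref{eq:slack}--\eqref{eq:kkt} and $g_a\ge0$,
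\[\langle\Phi(\theta)-f,\Phi(\theta)-\phi\rangle\le2n\eps+2\delta B+18\rho B+3\tau B^2\le(2n+3)\eps\le\frac{\eta^2}2.\]
Expanding the square gives $\|\phi-f\|^2\ge\|\Phi(\theta)-f\|^2-\eta^2$. Both assertions follow.
\end{proof}

\section{Super-Convergence Rates for Korobov Functions at Every Local Minimum}\label{sec:main}

We now realize the model of Section~\ref{sec:core} exactly by a ReLU network. Up to logarithms, it is no larger than the networks of \cite{YL}.

\begin{theorem}\label{thm:main}
Let $s\in\{0,1\}$, $N,L\in\N_+$ and $\eta\in(0,1]$. Put
\[\ell=\log_2(2NL/\eta),\qquad\Lambda=\bigl(\log_2(2NL)\bigr)^{(d-1)(1-s)}.\]
There is a partially trainable $\sigma$-NN $\Phi(\theta)$, vanishing on $\partial\Omega$, with width at most $CN$ and depth at most $C\ell(\Lambda L+\ell^d)$. It has at most $C\Lambda N^2L$ trainable weights, which range over a compact product $\Theta$ of intervals and Euclidean balls, and it has the following property. For every $f$ with $\|f\|_{H^s}\le1/\eta$, every second-order stationary point $\theta$ of the $H^s$ loss is $\eta$-optimal and satisfies
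\begin{equation}\label{eq:main}
\|f-\Phi(\theta)\|_{H^s}\le\dist_{H^s}(f,K)+C\Lambda(NL)^{-2(2-s)}+\eta.
\end{equation}
In particular, this holds at every local minimizer.
\end{theorem}

The first step is to compute one coefficient from its index.

\begin{proposition}\label{prop:coefnet}
Let $N,m,S$ be powers of two, and consider one $m\times S$ block in \eqref{eq:F}, with rows $a=0,\dots,m-1$. There is a partially trainable $\sigma$-NN of width $O(N)$ and depth $O(m/N^2+\log2m+Sq)$ that maps the integer $aS+b-1$ to $F_{ab}(\theta)$. Its trainable weights are the $8m+2S$ parameters of the block.
\end{proposition}

\begin{proof}
Recover $a$ and $b$ by Proposition~\ref{prop:basic}(b). Four applications of Proposition~\ref{prop:table} with $y=1$ give $z_a$ and $h_a$. By (M4) we obtain $M_b(z_a)$ and $p(z_a)$, and hence the two nonnegative coordinates of $\gamma(z_a)$. Four more applications, one for each entry of $U_a$, give $y_a\in[0,6]^2$. Two last applications, indexed by $b$, give $(Vy_a)_b$. The output \eqref{eq:F} is a fixed affine combination of these quantities. Since $\Theta$ is compact, one constant $A$ works for all $\theta$ in every application.
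\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $N$ is a power of two. Let $k=2d+\lceil2\log_2(NL)\rceil$.

\emph{The functions $\psi$.} Take $\Pi$ from Proposition~\ref{prop:basic}(c) with $r=3k$. For $\bl\in I_k$ put
\[\psi_{\bl,\bi}(\bx)=\Pi\bigl(\phi_{l_1,i_1}(x_1),\dots,\phi_{l_d,i_d}(x_d)\bigr).\]
This function is nonnegative, vanishes wherever $\phi_{\bl,\bi}$ does, and is within $C2^{-2k}$ of $\phi_{\bl,\bi}$ in $W^{1,\infty}$. By \eqref{eq:coef} and Lemma~\ref{lem:sparse}, every $f\in K$ satisfies
\begin{equation}\label{eq:psiapprox}
\Bigl\|f-\sum_{\bl\in I_k}\sum_{\bi}v_{\bl,\bi}\psi_{\bl,\bi}\Bigr\|_{H^s}\le C\Lambda(NL)^{-2(2-s)},\qquad|v_{\bl,\bi}|\le1.
\end{equation}

There are $n\le k^d2^k$ of these functions. Each takes the value $1$ and has Lipschitz constant at most $C2^k$, so its integral is at least $c2^{-kd}$. The $H^s$ norm of a nonnegative combination is at least its integral. Therefore \eqref{eq:A} holds with $\Gamma=C2^{(d+1)k}/\eta$, for any arrangement in blocks. For this $\Gamma$ we have $q\le C\ell$.

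\emph{The blocks.} Group the functions by the level $\bl$ and the residues $o_j\in\{1,3\}$ of $i_j$ modulo $4$. In a nonempty group $c$ we have $i_j=o_j+4t_j$ with $0\le t_j<T_j=\max\{1,2^{l_j-2}\}$. Its size $n_c=\prod_jT_j\le2^{|\bl|_1}$ is a power of two. Number its members by
\[\iota=\sum_jt_jT_1\cdots T_{j-1}\in\{0,\dots,n_c-1\}.\]
Let $S_c$ be the largest power of two not exceeding $\max\{1,\sqrt{n_c}/N\}$, and let $m_c=n_c/S_c\le2N\sqrt{n_c}$. Writing $\iota=aS_c+b-1$ makes the group an $m_c\times S_c$ block.

Theorem~\ref{thm:core} and \eqref{eq:psiapprox} now give all the assertions about stationary points. By Lemma~\ref{lem:sparse},
\begin{equation}\label{eq:sqrt}
\sum_c\sqrt{n_c}\le C\Lambda NL,
\end{equation}
so the number of parameters is at most $C\Lambda N^2L$.

\emph{The network.} Fix a block and put $u_j=(2^{l_j}x_j-o_j)/4$. On $\Omega$, the sum of the functions in the block is
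\[\nu(\bx)=\Pi\Bigl(\bigl(\sigma(1-4\dist(u_j,\Z))\bigr)_{j=1}^d\Bigr)\in[0,1].\]
If $\nu(\bx)>0$, exactly one member is nonzero at $\bx$, and its indices satisfy $|u_j-t_j|<1/4$. In that case
\[y(\bx)=\sum_jT_1\cdots T_{j-1}\mult(\nu(\bx),u_j)\]
equals $\nu(\bx)\iota$, where $\iota$ is the number of this member. If $\nu(\bx)=0$, then $y(\bx)=0$. A narrow network of depth at most $Ck$ computes $\nu$ and $y$.

Apply Proposition~\ref{prop:basic}(d) to the network of Proposition~\ref{prop:coefnet}, and give it the input $(y(\bx),\nu(\bx))$. For every $\bx\in\Omega$ and $\theta\in\Theta$, the output is exactly the sum of $F_{ab}(\theta)\psi_{ab}(\bx)$ over the block. This network has width at most $CN$ and depth at most $C\ell(1+\sqrt{n_c}/N)$.

Finally, place the networks of the at most $(2k)^d$ blocks one after another, carrying $\bx$ and the running sum. By \eqref{eq:sqrt}, the total depth is at most $C\ell(\Lambda L+\ell^d)$.
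\end{proof}

Taking $N=1$ and $\eta=L^{-2(2-s)}$ gives the following form in terms of parameters.

\begin{corollary}\label{cor:W}
For every $W\ge C$ there is a narrow, partially trainable $\sigma$-NN with at most $W$ trainable weights and at most $CW\log W$ weights in total, such that for every $f\in K$ every local minimizer of the $H^1$ loss satisfies
\[\|f-\Phi(\theta)\|_{H^1}\le CW^{-2}.\]
For every target in the unit ball of $H^1$, all local minimizers are $CW^{-2}$-optimal. The same holds in $L_2$ with the bound $CW^{-4}(\log W)^{5(d-1)}$.
\end{corollary}

The same network serves other quadratic losses. Indeed, our verification of \eqref{eq:A} applies to every Hilbert norm on $H_0^1$ with $\eta\|u\|_{L_2}\le\|u\|\le\eta^{-1}\|u\|_{H^1}$. Consider a symmetric, uniformly elliptic Dirichlet problem with bounded coefficients and solution $u\in K$. Up to an additive constant, its Ritz energy is the loss for the target $u$ in the energy norm. Hence, for large $W$, every local minimizer of the deep Ritz energy has $H^1$ error $O(W^{-2})$, with a constant that also depends on the ellipticity.

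Because the guarantee holds on all of $\Theta$, no special initialization is needed.

\begin{corollary}
In Theorem~\ref{thm:main}, fix any starting point in $\Theta$ and any radius $\varrho>0$. Repeatedly draw a point uniformly from the part of $\Theta$ within distance $\varrho$ of the current point, and move there if the loss is smaller. Almost surely, the error converges to a limit that satisfies the bound \eqref{eq:main}.
\end{corollary}

\begin{proof}
For $j\in\N_+$, let $A_j$ be the compact set where the error exceeds the right side of \eqref{eq:main} by at least $1/j$. It contains no local minimizer. The loss is continuous, and nonempty relatively open subsets of $\Theta$ have positive volume. So near each point of $A_j$, one step lowers the loss by a fixed positive amount with probability bounded below. By compactness, both bounds are uniform on $A_j$. The loss is nonnegative, so the iterates almost surely leave $A_j$. They never return, since the loss does not increase.
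\end{proof}

\section{Optimality of the Super-Convergence Rate for All Tame Models}\label{sec:lower}

We now show that a faster rate forces spurious local minima, whatever the architecture. The only regularity needed is definability in the o-minimal structure $\R_{\mathrm{an},\exp}$, which contains all semialgebraic sets and all restricted analytic functions. We use two standard facts \cite[Section 4]{DM}.
\begin{itemize}
\item[(D1)] The image of a definable subset of $\R^W$ under a definable map is definable and has dimension at most $W$.
\item[(D2)] A nonempty definable set $A$ has a point near which it is a $C^2$ submanifold of dimension $\dim A$. The point can be chosen so that a given definable map on $A$ is $C^2$ near it.
\end{itemize}

\begin{definition}\label{def:tame}
A model $\Phi:\Theta\to H^s$ is \emph{tame} if the following holds for every $R>0$ and every $g\in H^1$ that is piecewise polynomial on finitely many boxes. The set $\Theta_R=\{\theta\in\Theta:|\theta|<R\}$ is definable, and so are the functions $\|\Phi(\theta)\|$ and $\langle g,\Phi(\theta)\rangle$ on it.
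\end{definition}

Call an activation \emph{piecewise analytic} if every compact interval splits into finitely many closed intervals, on each of which it has an analytic extension to a neighborhood. This covers the ReLU and its powers, $\tanh$, $\sin$, and the activation of \cite{SYZ}. Every network with such activations is tame, with any set of trainable weights and biases ranging over a semialgebraic set. Indeed, for bounded parameters the network and its $\bx$-gradient are bounded globally subanalytic functions of $(\theta,\bx)$. Integrals of such functions over $\Omega$ are definable in $\R_{\mathrm{an},\exp}$ \cite{CLR,CM}. Continuity into $H^1$ follows layer by layer, because composition with a Lipschitz function of one variable is continuous on $H^1$ \cite{MM}.

\begin{theorem}\label{thm:lower}
There is $c=c(d)>0$ with the following property. Let $\Phi:\Theta\to H^s$ be a tame model with $W$ parameters, and let
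\[\mathcal E=\sup_{f\in K}\inf_{\theta\in\Theta}\|f-\Phi(\theta)\|_{H^s}.\]
\begin{itemize}
\item[(i)] If $\mathcal E<\eta:=cW^{-2(2-s)}$, then for some target with $\|f\|_{H^s}\le1$ the loss has a local minimizer $\theta_0$ that is not $\eta$-optimal. If $\Theta$ is bounded, one can also require that every continuous path from $\theta_0$ to a point of smaller loss passes through a point of larger loss.
\item[(ii)] If $\mathcal E<\eta:=cW^{-(2-s)}$, then for some target with $\|f\|_{H^s}\le1$ the loss has a first-order stationary point that is not $\eta$-optimal.
\end{itemize}
In both cases the target is within $\eta$ of $K$.
\end{theorem}

The proof needs two lemmas. The first is a standard width estimate.

\begin{lemma}\label{lem:width}
There is $c_0=c_0(d)\in(0,\frac12]$ such that for every $D\in\N_+$ there is a $2D$-dimensional space $\cV\subset H^1$ of piecewise polynomials with the following property. Every subspace of $\cV$ of codimension at most $D$ contains some $g\in K$ with $\|g\|_{H^s}=c_0D^{s-2}$.
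\end{lemma}

\begin{proof}
Let $\varphi(t)=\frac12t^2(1-t)^2$ on $[0,1]$, extended by zero. Then $\varphi\in C^1$ and $|\varphi''|\le1$. Let $\cV$ be spanned by
\[g_i(\bx)=(2D)^{-2}\varphi(2Dx_1-i)\prod_{j=2}^d\varphi(x_j),\qquad0\le i<2D.\]
The supports do not overlap, $\|g_i\|_{H^s}^2\ge cD^{2s-5}$, and $\sum t_ig_i\in K$ for $t\in[-1,1]^{2D}$. Intersect this cube with the given subspace, which has dimension at least $D$. An extreme point of the intersection has at least $D$ coordinates equal to $\pm1$. The corresponding function has norm at least $cD^{s-2}$, and we scale it down.
\end{proof}

\begin{lemma}\label{lem:trap}
Let $\Phi:\Theta\to H$ be a model with $W$ parameters. Let $\Psi$ be its orthogonal projection onto a finite-dimensional subspace $\cV$. Suppose that $\Theta'=\{\theta\in\Theta_R:\|\Phi(\theta)\|<\eta\}$ is nonempty and definable, and that $\Psi$ is definable on it.
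\begin{itemize}
\item[(i)] There are $\theta_0\in\Theta'$ and a subspace $\cV_0\subset\cV$ of codimension at most $W(W+3)/2$ such that, for each $g\in\cV_0$, the target $f=\Phi(\theta_0)+g$ satisfies
\begin{equation}\label{eq:trap}
\cL_f(\theta)\ge\cL_f(\theta_0)+\tfrac14\|\Phi(\theta)-\Phi(\theta_0)\|^2
\end{equation}
whenever $\theta\in\Theta_R$ and $\|\Phi(\theta)-\Phi(\theta_0)\|$ is sufficiently small.
\item[(ii)] There are $\theta_0\in\Theta'$ and a subspace $\cV_0\subset\cV$ of codimension at most $W$ such that $\theta_0$ is first-order stationary for every target in $\Phi(\theta_0)+\cV_0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $g\in\cV$ and $f=\Phi(\theta_0)+g$ we have
\begin{equation}\label{eq:expand}
\cL_f(\theta)-\cL_f(\theta_0)=\tfrac12\|\Phi(\theta)-\Phi(\theta_0)\|^2-\langle g,\Psi(\theta)-\Psi(\theta_0)\rangle.
\end{equation}

(i) By (D1) and (D2), choose $\theta_0\in\Theta'$ such that $\Psi(\Theta')$ is a $C^2$ submanifold of dimension at most $W$ near $\Psi(\theta_0)$. Write it as a graph over its tangent space $\mathcal T$. Its nearby points are then
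\[\Psi(\theta_0)+y+A(y,y)+o(\|y\|^2),\qquad y\in\mathcal T,\]
where $A$ is symmetric and bilinear, and the last two terms are orthogonal to $\mathcal T$. The space $\mathcal T$ and the values of $A$ span at most $W+W(W+1)/2$ dimensions. Let $\cV_0$ be their orthogonal complement in $\cV$.

If $\theta\in\Theta_R$ and $\Phi(\theta)$ is close to $\Phi(\theta_0)$, then $\theta\in\Theta'$. So $\Psi(\theta)$ has the form above, with $\|y\|\le\|\Phi(\theta)-\Phi(\theta_0)\|$. For $g\in\cV_0$ the last term of \eqref{eq:expand} is $o(\|y\|^2)$, which proves \eqref{eq:trap}.

(ii) By (D2), choose $\theta_0$ near which $\Theta'$ is a $C^2$ submanifold and $\Psi$ is $C^2$. Let $\cV_0$ be the orthogonal complement of the range of the differential of $\Psi$ at $\theta_0$. For $g\in\cV_0$ the last term of \eqref{eq:expand} is $o(|\theta-\theta_0|)$. Since $\Theta'$ is relatively open in $\Theta$, the claim follows.
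\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c=c_0/12$. Take $\cV$ from Lemma~\ref{lem:width}, with $D=2W^2\ge W(W+3)/2$ in case (i) and $D=W$ in case (ii). Since $0\in K$ and $\mathcal E<\eta$, the set $\Theta'$ is nonempty for large $R$. If $\Theta$ is bounded, we take $R$ so large that $\Theta_R=\Theta$.

Lemma~\ref{lem:trap} gives $\theta_0$ and $\cV_0$. Lemma~\ref{lem:width} then gives $g\in K\cap\cV_0$ with $3\eta\le\|g\|\le\frac12$. The target $f=\Phi(\theta_0)+g$ has norm at most $1$ and is within $\eta$ of $K$. The error at $\theta_0$ is $\|g\|\ge3\eta$, whereas
\[\inf_\theta\|f-\Phi(\theta)\|\le\|\Phi(\theta_0)\|+\mathcal E<2\eta.\]
So $\theta_0$ is not $\eta$-optimal. In case (i) it is a local minimizer, by \eqref{eq:trap} and continuity. A path in $\Theta_R$ to a smaller loss must pass through points at which $\|\Phi(\theta)-\Phi(\theta_0)\|$ is positive and arbitrarily small. By \eqref{eq:trap}, the loss there exceeds $\cL_f(\theta_0)$.
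\end{proof}

This completes the table in the introduction. The middle row is Corollary~\ref{cor:W} together with Theorem~\ref{thm:lower}(i). The first row is Theorem~\ref{thm:lower}(ii) together with the linear model of Lemma~\ref{lem:sparse}, whose loss is convex. For the last row, take a polygonal curve through a finite set of piecewise polynomials that approximates $K$.

Finally, we show that the count in Lemma~\ref{lem:trap} is sharp up to a bounded number of parameters. Let $W^*(n)$ be the least $W$ with the following property. For every $\eta>0$ there is a semialgebraic model $F:\Theta\to\R^n$, with $\Theta\subset\R^W$ compact and convex, such that for every $|f|\le1$ every local minimizer of $\cL_f$ has error at most $\eta$.

\begin{theorem}\label{thm:threshold}
For every $n\in\N_+$,
\[\sqrt{2n}-\tfrac32\le W^*(n)\le\bigl\lceil\sqrt{2n}\,\bigr\rceil+4.\]
\end{theorem}

\begin{proof}
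Suppose that $n>W(W+3)/2$ and that a model has the stated property with error at most $1/8$. Applying the property to $f=0$ shows that $\{\theta:|F(\theta)|<1/4\}$ is nonempty. Lemma~\ref{lem:trap}(i), with $\cV=\R^n$, gives a point $\theta_0$ in this set and a nonzero subspace $\cV_0$. For $g\in\cV_0$ with $|g|=1/2$, the target $F(\theta_0)+g$ has a local minimizer with error $1/2$. This is a contradiction. Hence $n\le W(W+3)/2$, which gives the lower bound.

For the upper bound let $k=\lceil\sqrt{2n}\rceil$, so that $n\le k(k+1)/2-1$. Identify $\R^n$ isometrically with a space of symmetric $k\times k$ matrices of trace zero. Let $\mathcal P$ be the orthogonal projection onto this space. Use \eqref{eq:F} with a single row, with the standard basis as the $\psi_{ab}$, and with $\Gamma=\max\{n,2\}$, but replace the probe by
\[Y=r(z)E,\qquad E=\mathcal P(vv^T),\qquad v\in\R^k,\quad|v|\le1.\]
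The parameters $z,h,v$ number $k+4$. Clearly $|Y|\le9$ and (P1) holds. It remains to check (P2) and (P3). The proof of Theorem~\ref{thm:core} then gives \eqref{eq:core}, in which the minimum is zero.

Regard $G$ as a symmetric matrix of trace zero, and let $\kappa_1=-\langle G,E\rangle=-v^TGv$. First-order stationarity in $v$ on the unit ball gives $Gv=-\kappa_1v$ and $\kappa_1\ge0$. This proves (P2).

Let $-\mu$ be the least eigenvalue of $G$, with unit eigenvector $e$. The matrix $G+\mu I$ is positive semidefinite with trace $k\mu$, and $G$ is orthogonal to $I$. Therefore $|G|\le|G+\mu I|\le k\mu$. If $\kappa_1<\mu$, then $e\perp v$, and the curve $v(t)=\cos t\,v+\sin t\,e$ stays in the ball. Along it,
\[\langle G,F^{(2)}\rangle=\rho r(\kappa_1-\mu),\qquad|F^{(1)}|^2\le2\rho^2r^2.\]
By \eqref{eq:second} we get $\kappa_1\ge\mu-6B\rho$, and this also holds trivially if $\kappa_1\ge\mu$. So $|G|\ge\eps$ implies $\kappa_1\ge\eps/k-6B\rho\ge\kappa$, because $k\le B$. This proves (P3).
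\end{proof}

\section{Conclusion}

The two rates studied by Yang and Lu have exact counterparts in the loss landscape. The rate of continuous approximators is the best one for which all stationary points can be nearly optimal. The super-convergence rate is the best one for which all local minimizers can be nearly optimal. ReLU networks attain it, with the exact order $W^{-2}$ in $H^1$ and up to logarithms in $L_2$. More expressive activations can improve on it only by creating spurious local minima.

Two questions remain open. Our construction has features that are exponentially fine in the depth, and we do not know whether a general-purpose local method can traverse it in polynomially many steps. It is also open how much of the result survives when the fixed weights are drawn at random instead of being designed.

\begin{thebibliography}{99}
\small
\bibitem{AKMSS} E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190, 2021.
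\bibitem{BMM} P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 1998.
\bibitem{Ba} S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
\bibitem{BB} M. Blanchard and M. A. Bennouna. Shallow and deep networks are near-optimal approximators of Korobov functions. \emph{ICLR}, 2022.
\bibitem{BVB} N. Boumal, V. Voroninski and A. Bandeira. The non-convex Burer--Monteiro approach works on smooth semidefinite programs. \emph{NeurIPS}, 2016.
\bibitem{BG} H.-J. Bungartz and M. Griebel. Sparse grids. \emph{Acta Numer.} 13, 2004.
\bibitem{BM} S. Burer and R. Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Math. Program.} 103, 2005.
\bibitem{Ch} C. Christof. On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. \emph{J. Mach. Learn. Res.} 22, 2021.
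\bibitem{CM} R. Cluckers and D. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.} 156, 2011.
\bibitem{CLR} G. Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44, 2000.
\bibitem{DHP} R. DeVore, B. Hanin and G. Petrova. Neural network approximation. \emph{Acta Numer.} 30, 2021.
\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
\bibitem{LZ} Y. Li and G. Zhang. Some super-approximation rates of ReLU neural networks for Korobov functions. arXiv:2507.10345, 2025.
\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.
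\bibitem{MM} M. Marcus and V. Mizel. Every superposition operator mapping one Sobolev space into another is continuous. \emph{J. Funct. Anal.} 33, 1979.
\bibitem{MD} H. Montanelli and Q. Du. New error bounds for deep ReLU networks using sparse grids. \emph{SIAM J. Math. Data Sci.} 1, 2019.
\bibitem{Na} J. Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.} 63, 1956.
\bibitem{Ng} Q. Nguyen. On connected sublevel sets in deep learning. \emph{ICML}, 2019.
\bibitem{SYZ} Z. Shen, H. Yang and S. Zhang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{VBB} L. Venturi, A. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{YL} Yahong Yang and Yulong Lu. Optimal deep neural network approximation for Korobov functions with respect to Sobolev norms. arXiv:2311.04779, 2023.
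\bibitem{YF} Yunfei Yang and Jun Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.
\bibitem{Y17} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Netw.} 94, 2017.
\bibitem{Y18} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\bibitem{Y24} D. Yarotsky. Learnability of high-dimensional targets by two-parameter models and gradient flow. \emph{NeurIPS}, 2024. arXiv:2402.17089.
\end{thebibliography}

\end{document}
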